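\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cF}{\mathcal F}
\newcommand{\var}{\operatorname{var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The bivariate current status model: the smoothed MLE\\
has rate $n^{1/3}$ and less than the conjectured variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bivariate current status data, Groeneboom \cite{G} proved that a plug-in estimator, which is not a distribution function, is asymptotically normal at rate $n^{1/3}$. He conjectured that the smoothed maximum likelihood estimator (SMLE), with bandwidth $h$ satisfying $n^{1/3}h^2\to c$, has the same rate and a normal limit with a specified variance.

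We first construct a purely discrete estimator which has the conjectured limit. With the window of \cite{G}, it divides the variance of the plug-in estimator by at least $1+8F_0(t)$, where $F_0(t)$ is the value being estimated.

Our main result is that the SMLE has a smaller variance still. For positive, continuously differentiable densities on the unit square, its mean integrated squared error on interior rectangles is $O(n^{-2/3})$, without a logarithmic factor, and its bias is the predicted one in $L_2$. But its integrated variance is strictly below the predicted value, and for every $c$ the conjectured limit law fails at almost every point. As $c\downarrow0$, the scaled integrated variance is $O(\log(1/c))$ instead of the predicted order $1/c$. The predicted normal approximation holds, in measure, once the bandwidth is enlarged by a power of $\log n$.
\end{abstract}

\section{Introduction}

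In the bivariate current status model a hidden pair $(X,Y)$, with distribution function $F_0$, is inspected once, at an independent point $S=(T,U)$ with density $g$. The data are $n$ independent copies $Z_i=(S_i,\Delta_i)$ of
\[
Z=(S,\Delta),\qquad \Delta=(\Delta_1,\Delta_2)=\bigl(1_{\{X\le T\}},1_{\{Y\le U\}}\bigr).
\]
We work on $[0,1]^2$ and identify distribution functions with their measures. An observation $z=(s,\delta)$ locates $(X,Y)$ in the rectangle $R(z)$ whose $k$th side is $[0,s_k]$ if $\delta_k=1$, and $(s_k,1]$ if $\delta_k=0$. Put $p_F(z)=F(R(z))$ and $p_0=p_{F_0}$. A maximum likelihood estimator (MLE) $\hat F_n$ maximizes
\[
\sum_{i=1}^n\log p_F(Z_i)
\]
over all distribution functions $F$. It need not be unique, and our results hold for every measurable choice. We may assume that it lives on $[0,1]^2$, since moving mass to the nearest point of the square changes neither the likelihood nor the values on $(0,1)^2$.

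Consistency of the MLE and a local minimax lower bound of order $n^{-1/3}$ are in \cite{Song}; for computation see \cite{Maa}. Gao and Wellner \cite{GW} proved that the Hellinger rate is $n^{-1/3}$ up to a logarithmic factor, and \cite{FGS} gives bounds of the same kind for least squares. Wu and Zhang \cite{WZ} obtained global rates, which can be faster than $n^{1/3}$, for maximum likelihood on a spline sieve.

The closest earlier work is \cite{G}. Theorem 2.1 of that paper gives a normal limit at rate $n^{1/3}$ for a local average of the products $\Delta_{i1}\Delta_{i2}$. Its Theorem 3.1, stated as a conjecture, proposes a normal limit at the same rate for the SMLE, which has the advantage of being a distribution function. The conjecture is derived from an assumed linear representation, modelled on the univariate theory of \cite{GJW}. The bound of \cite{GW} gives the $L_2$-rate of the SMLE up to a logarithm. To our knowledge, the rate without the logarithm and the proposed limit law have both remained open.

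In Section \ref{s:plug} we improve the plug-in estimator so that it has exactly the conjectured limit. Section \ref{s:smle} contains the main result, Theorem \ref{t:main}: in the integrated sense the SMLE has the conjectured rate and bias, but a strictly smaller variance. The proof rests on a Gaussian version of the MLE, described in Section \ref{s:gauss}. Section \ref{s:concl} says what remains open, and the proofs are completed in the Appendix.

\section{A purely discrete estimator with a smaller variance}\label{s:plug}

Throughout, $K$ is a symmetric probability density of bounded variation, vanishing outside $[-1,1]$. For a bandwidth $h=h_n$ and $t=(t_1,t_2)$ we write
\[
K_h(x)=h^{-1}K(x/h),\qquad \mathbf K_t(s)=K_h(t_1-s_1)K_h(t_2-s_2).
\]
Except in Theorem \ref{t:large}, we assume that
\begin{equation}\label{band}
n^{1/3}h^2\to c\in(0,\infty).
\end{equation}
Let $I(t)=\sum_{\delta\in\{0,1\}^2}1/p_0(t,\delta)$. The limit conjectured in \cite{G} is $N(\beta(t),\sigma^2(t))$, where
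\begin{equation}\label{bs}
\beta(t)=\frac c2\{\partial_1^2F_0(t)+\partial_2^2F_0(t)\}\int x^2K(x)\,dx,\qquad
\sigma^2(t)=\frac{(\int K^2)^2}{c\,g(t)I(t)}.
\end{equation}
(In the arXiv version of \cite{G} the factor $\int x^2K$ is squared and one argument in $I(t)$ is mistyped. The asymptotic values in its Table 1 are those of (\ref{bs}).)

The quantity $1/I(t)$ is the residual variance of $\Delta_1\Delta_2$ after linear regression on $\Delta_1$ and $\Delta_2$, given $S=t$. Indeed, the residual is
\begin{equation}\label{q}
q_t(\delta):=\frac{(-1)^{\delta_1+\delta_2}}{I(t)p_0(t,\delta)}=\delta_1\delta_2-a_1\delta_1-a_2\delta_2-a_0,
\end{equation}
where, with $p_{ij}=p_0(t,i,j)$,
\[
a_0=-\frac{p_{00}^{-1}}{I(t)},\qquad a_1=\frac{p_{10}^{-1}+p_{00}^{-1}}{I(t)},\qquad a_2=\frac{p_{01}^{-1}+p_{00}^{-1}}{I(t)}.
\]
Under $p_0(t,\cdot)$ it has mean zero and variance $1/I(t)$. The marginals can be estimated from whole strips, so $\Delta_1$ and $\Delta_2$ can serve as control variates.

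Let $\omega_i$ be the local linear weights (see \cite{RW}):
\[
\omega_i=n^{-1}\mathbf K_t(S_i)\,(1,0,0)M^{-1}x_i,\qquad x_i=\bigl(1,(S_i-t)/h\bigr)',\qquad M=n^{-1}\sum_i\mathbf K_t(S_i)x_ix_i'.
\]
Cut both axes into bins of length $n^{-2/3}$, and let $\bar\Delta_{ik}$ be the mean of the $\Delta_{jk}$ over all $j$ such that $S_{jk}$ is in the same bin as $S_{ik}$. Obtain $\hat a_k$ from $a_k$ by replacing the $p_{ij}$ by the relative frequencies among the observations in the window $t+[-h,h]^2$. Define
\[
\check F_n(t)=\sum_{i=1}^n\omega_i\Bigl\{\Delta_{i1}\Delta_{i2}-\sum_{k=1}^2\hat a_k(\Delta_{ik}-\bar\Delta_{ik})\Bigr\},
\]
and put $\check F_n(t)=0$ if one of these quantities is undefined.

\begin{theorem}\label{t:plug}
Let $t$ be an interior point, near which $F_0$ is twice continuously differentiable, and at which $g$ is continuous and positive. Suppose that the marginals of $F_0$ are continuous at $t_1$ and $t_2$, and that the four $p_0(t,\delta)$ are positive. Then, under (\ref{band}),
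\[
n^{1/3}\{\check F_n(t)-F_0(t)\}\stackrel{\mathcal D}{\longrightarrow}N(\beta(t),\sigma^2(t)).
\]
\end{theorem}

\begin{remark}\label{r:gain}
The plug-in estimator of \cite{G} corresponds to $K=\frac121_{[-1,1]}$ and has asymptotic variance $F_0(t)\{1-F_0(t)\}/\{4cg(t)\}$. By the Cauchy--Schwarz inequality, $I\ge1/F_0+9/(1-F_0)$. So that variance is at least $\{1+8F_0(t)\}\sigma^2(t)$. Also, $g$ need not be differentiable here, and the bias term of \cite{G} involving its gradient is absent.
\end{remark}

\section{The smoothed maximum likelihood estimator}\label{s:smle}

Let $\mathbb K(x)=\int_{-\infty}^xK$. At distance more than $h$ from the boundary the SMLE is
\[
\hat F_{nh}(t)=\int\mathbb K\Bigl(\frac{t_1-x_1}h\Bigr)\mathbb K\Bigl(\frac{t_2-x_2}h\Bigr)\,d\hat F_n(x)=\int\mathbf K_t(s)\hat F_n(s)\,ds.
\]
We write $F_{0h}(t)=\int\mathbf K_t(s)F_0(s)\,ds$. From now on we assume:
\begin{itemize}
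\item[(C)] $F_0$ has a density $f_0$, and $f_0$ and $g$ are strictly positive and continuously differentiable on $[0,1]^2$.
\end{itemize}

\begin{theorem}\label{t:main}
Assume (C) and (\ref{band}), and let $B\subset(0,1)^2$ be a closed rectangle.
\begin{enumerate}
\item[(i)] For some $\gamma>0$ the MLE satisfies $\int_B\{\E\hat F_n(t)-F_0(t)\}^2dt=O(n^{-2/3-\gamma})$, and
\[
\int_B\bigl[n^{1/3}\{\E\hat F_{nh}(t)-F_0(t)\}-\beta(t)\bigr]^2dt\to0.
\]
\item[(ii)] With $\zeta$ standard normal, put $d(t)=\frac14\E\{\sigma(t)\zeta-2cf_0(t)\}_+^2>0$. Then
\[
\limsup_{n\to\infty}n^{2/3}\int_B\var\hat F_{nh}(t)\,dt\le\int_B\{\sigma^2(t)-d(t)\}\,dt.
\]
\item[(iii)] There is a constant $C$, not depending on $c$, such that
\[
\limsup_{n\to\infty}n^{2/3}\int_B\var\hat F_{nh}(t)\,dt\le C\log(2+1/c).
\]
\end{enumerate}
In particular,
\[
\limsup_{n\to\infty}n^{2/3}\,\E\int_B(\hat F_{nh}-F_0)^2\,dt<\int_B(\beta^2+\sigma^2)\,dt<\infty.
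\]
\end{theorem}

\begin{corollary}\label{c:false}
Assume (C) and (\ref{band}). For almost every $t\in(0,1)^2$ there are no constants $m_n$ for which $n^{1/3}\{\hat F_{nh}(t)-m_n\}$ has a normal limit with variance $\sigma^2(t)$. So the conjectured Theorem 3.1 of \cite{G} is false for every $c$ and every $K$.
\end{corollary}

The reason for (ii) is as follows. Under (\ref{band}), a square with side $2h$ has $F_0$-mass of order $n^{-1/3}$, which is also the order of the noise. A linear estimator therefore gives such a square negative mass with probability bounded away from zero. The SMLE never does, so it stays away from its proposed linear approximation. Lemma \ref{l:contr} shows that the variance of the discrepancy is subtracted from $\sigma^2$.

For slightly larger bandwidths the obstruction disappears. Let $d_W$ be the Wasserstein distance of order one, and let $\sigma_1^2$ denote $\sigma^2$ with $c=1$.

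\begin{theorem}\label{t:large}
Assume (C). There is a $\gamma_0>0$ such that, if $n^{1/6}h/(\log n)^4\to\infty$ and $h\le n^{-1/6+\gamma_0}$, then for every closed rectangle $B\subset(0,1)^2$
\[
\int_Bd_W\Bigl(\mathcal L\bigl(\sqrt n\,h\{\hat F_{nh}(t)-F_{0h}(t)\}\bigr),\,N(0,\sigma_1^2(t))\Bigr)\,dt\to0.
\]
\end{theorem}

\begin{remark}
For the uniform kernel, Remark \ref{r:gain} and Theorem \ref{t:main}(ii) order the three estimators strictly by integrated asymptotic variance. The SMLE comes first, $\check F_n$ second and the plug-in estimator last. Part (i) also confirms, in $L_2$, the suggestion from the simulations in \cite{G} that $n^{1/3}$ times the bias of the MLE tends to zero.
\end{remark}

\section{A Gaussian version of the MLE}\label{s:gauss}

Let $P$ be the law of $Z$, with density $p_0(s,\delta)g(s)$, and let $\Pn$ be the empirical measure. Norms and inner products without subscript are those of $L_2(P)$. By (C), $p_0(z)$ is comparable to the area of $R(z)$. For a signed measure $\nu$ put
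\[
u[\nu](z)=\nu(R(z))/p_0(z),\qquad u_F=u[F-F_0].
\]
With $\psi(x)=x-\log(1+x)$, define the convex functionals
\[
H(F)^2=P\bigl(\sqrt{1+u_F}-1\bigr)^2\ \le\ \KL(F)=P\psi(u_F).
\]
Since $Pu_F=0$, the normalized log likelihood ratio satisfies
\begin{equation}\label{Mn}
M_n(F):=\Pn\log(1+u_F)=(\Pn-P)\log(1+u_F)-\KL(F)
\end{equation}
whenever $\KL(F)$ is finite. We use the following scales, with no attempt to optimize the exponents:
\[
v=n^{-1/3},\quad \rho=v\log^2n,\quad b=1/\lceil n^{17/36}\rceil,\quad \eta=b\lceil n^{-1/1000}/b\rceil,\quad \kappa=\eta^{1/2}.
\]
A quantity is called \emph{negligible} if it is $O(v^2n^{-\gamma})$ for some $\gamma>0$. Thus $\rho^2$ times any negative power of $n$ is negligible. We always take $n$ large, and $\lesssim$ denotes inequality up to a constant.

Let $A_x$ be the set of $z$ for which both sides of $R(z)$ are longer than $x$, and let $A=A_\eta$. Up to a null set, $A$ is a union of cells $C_j=Q\times\{\delta\}$, where $Q$ is a square of the grid with mesh $b$. Let $V$ be the span of the orthonormal functions $e_j=1_{C_j}/P(C_j)^{1/2}$, and let $\bar f$ be the orthogonal projection of $f1_A$ on $V$. Define
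\[
\cF=\{F:\ F\text{ is a probability measure on }[0,1]^2,\ F\ge\kappa F_0\text{ as measures},\ H(F)\le\rho\},
\]
and, for $y\in V$ and $F\in\cF$,
\[
\Phi_y(F)=\ip y{\bar u_F}-\Lambda(F),\qquad \Lambda(F)=\tfrac12\|\bar u_F\|^2+P\{\psi(u_F)1_{A^c}\}.
\]
Weak convergence of $F$ implies almost everywhere convergence of $p_F$. By dominated convergence, the convex set $\cF$ is weakly compact and $\Phi_y$ is continuous on it. Let $F_y$ be a maximizer, chosen measurably in $y$, and put $w(y)=\bar u_{F_y}$. Since $\Phi_y(F)+\frac12\|\bar u_F\|^2$ is concave in $F$,
\begin{equation}\label{strong}
\Phi_y(F_y)-\Phi_y(F)\ge\tfrac12\|\bar u_F-w(y)\|^2,\qquad F\in\cF.
\end{equation}
Now take $y=n^{-1/2}\sum_j\xi_je_j$, with independent standard normal $\xi_j$, and write $F^*=F_y$ and $w=w(y)$.

\begin{lemma}\label{l:contr}
The map $w(\cdot)$ is $1$-Lipschitz, and for every $k\in L_2(P)$
\[
\var\ip kw+\var\ip k{y-w}\le\|k\|^2/n.
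\]
\end{lemma}

\begin{proof}
Adding (\ref{strong}) for two points $y,y'$ gives $\|w(y)-w(y')\|^2\le\ip{y-y'}{w(y)-w(y')}$. Hence both $w(y)$ and $2w(y)-y$ are $1$-Lipschitz. The sum of the two variances equals $\frac12\var\ip ky+\frac12\var\ip k{2w-y}$. By the Gaussian Poincar\'e inequality \cite{BLM}, each of these last variances is at most $\|k\|^2/n$.
\end{proof}

This is the classical firm non-expansiveness of proximal maps \cite{BC}. For Gaussian concentration in constrained least squares, see \cite{Cha}. The next three results are proved in the Appendix.

\begin{proposition}\label{p:couple}
The data and $y$ can be defined on one probability space so that $\E\|u_{\hat F_n}1_A-w\|^2$ is negligible.
\end{proposition}

\begin{lemma}\label{l:score}
On an event $\Omega$ with probability at least $1-\exp(-n^{1/3})$,
\[
|\ip{y-w}{u[\nu]}|\le\rho^2\,\|d\nu/dF_0\|_\infty
\]
for all signed measures $\nu$ on $[\eta,1-\eta]^2$ with bounded density and total mass zero.
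\end{lemma}

\begin{proposition}\label{p:bias}
$\|(\E w)1_{A_{2\eta}}\|^2$ is negligible.
\end{proposition}

Lemma \ref{l:score} uses perturbations through the true measure, an idea used for other nonparametric MLEs by Nickl \cite{Nic}. Gaussian coupling was used to bound the bias of univariate isotonic regression in \cite{DSBR}, together with the min-max formula and a symmetry argument. We have no such formula here. Instead we show that the bias is almost invariant under small deformations of the axes. It is therefore close to a smooth function, while by Lemma \ref{l:score} it is almost orthogonal to smooth functions.

\section{Concluding remarks}\label{s:concl}

The order $n^{-1/6}$, which balances squared bias and variance, is also the order at which nonnegativity of mass affects the SMLE to first order. This is why the univariate heuristic gives the right rate and the wrong variance.

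Theorem \ref{t:plug} holds at every point satisfying its conditions, and Corollary \ref{c:false} at almost every point. Theorems \ref{t:main} and \ref{t:large} are integrated statements. We have not proved them at a prescribed point, and we have not identified the limit law of the SMLE under (\ref{band}). The term $d(t)$ is only a lower bound for the gain in variance. Condition (C) covers the uniform example of \cite{G}, but not the density $x+y$, which vanishes at the origin. Finally, our exponents $\gamma$ are very small, so the proofs give no information on moderate sample sizes.

\section{Appendix}

\subsection{Proof of Theorem \ref{t:plug}}

We have $M\to g(t)\operatorname{diag}(1,\int x^2K,\int x^2K)$ in probability. So $\omega_i=\{1+o_p(1)\}\mathbf K_t(S_i)/\{ng(t)\}$, uniformly in $i$. Since $\sum\omega_i=1$ and $\sum\omega_i(S_i-t)=0$, a Taylor expansion and the law of large numbers give
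\begin{equation}\label{ll}
n^{1/3}\Bigl\{\sum_i\omega_iF_0(S_i)-F_0(t)\Bigr\}\to_p\beta(t),\qquad n^{2/3}\sum_i\omega_i^2\to_p\frac{(\int K^2)^2}{cg(t)}.
\end{equation}

Fix $k$, and let $F_{0k}$ be the $k$th marginal. There are $O(n^{1/2})$ bins meeting $[t_k-h,t_k+h]$. By Chernoff's bound, with probability tending to one each of them contains at least a constant times $n^{1/3}$ observations, of which $O(n^{1/6})$ lie in the window. The sum of the $|\omega_i|$ over each bin is then $O(n^{-1/2})$.

Given the $S_i$, the variance of $\sum\omega_i\bar\Delta_{ik}$ is therefore $O(n^{1/2}n^{-1}n^{-1/3})=o(n^{-2/3})$. Its mean differs from $\sum\omega_iF_{0k}(S_{ik})$ by $O(n^{-1/2})$, because the oscillations of $F_{0k}$ over the bins sum to at most one. Thus
\[
\sum_i\omega_i(\Delta_{ik}-\bar\Delta_{ik})=\sum_i\omega_i\{\Delta_{ik}-F_{0k}(S_{ik})\}+o_p(n^{-1/3})=O_p(n^{-1/3}).
\]
Since $\hat a_k\to_pa_k$, (\ref{q}) and (\ref{ll}) yield
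\[
n^{1/3}\{\check F_n(t)-F_0(t)\}=\beta(t)+n^{1/3}\sum_i\omega_i\bigl\{q_t(\Delta_i)-\E(q_t(\Delta_i)\mid S_i)\bigr\}+o_p(1).
\]
The conditional variances of the $q_t(\Delta_i)$ tend to $1/I(t)$ uniformly in the window, and $n^{1/3}\max|\omega_i|\to_p0$. Lindeberg's theorem, applied conditionally on the $S_i$, finishes the proof.\qed

\subsection{Bounds on the class $\cF$}

\begin{lemma}\label{l:det}
Let $r=vn^{-1/200}$. Uniformly in $F\in\cF$:
\begin{enumerate}
\item[(a)] the marginal distribution functions of $F$ and $F_0$ differ by $O(\rho^{2/3})$, and $|F(R)-F_0(R)|\lesssim\rho^{1/2}$ for all rectangles $R$;
\item[(b)] $|u_F|\lesssim n^{-1/7}$ on $A_{\eta/2}$, and $\|u_F1_{A_{\eta/2}}\|\lesssim\rho$;
\item[(c)] $\|u_F1_A-\bar u_F\|\lesssim r$, and $\Lambda(F)-\KL(F)$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $|p_F-p_0|\le2|\sqrt{p_F}-\sqrt{p_0}|$, the function $F-F_0$ and its two marginals have Lebesgue $L_2$-norm $O(\rho)$. Suppose a marginal error has absolute value $m$ at some point. The marginal of $F$ is monotone and that of $F_0$ is Lipschitz, so the error is at least $m/2$ on a subinterval of $[0,1]$ with length of order $m$. Hence $m^3\lesssim\rho^2$.

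The difference $|F(s)-F(s')|$ is bounded by the sum of the marginal increments. So $F-F_0$ changes by $O(|s-s'|+\rho^{2/3})$ between $s$ and $s'$. If $|F-F_0|$ takes a value $m$ exceeding a large multiple of $\rho^{2/3}$, it is thus at least $m/2$ on a set with area of order $m^2$. Hence $m^4\lesssim\rho^2$.

(b) On $A_{\eta/2}$ we have $p_0\gtrsim\eta^2$, so $|u_F|\lesssim\rho^{1/2}\eta^{-2}\lesssim n^{-1/7}$. In particular $u_F^2\lesssim(\sqrt{1+u_F}-1)^2$ there.

(c) Let $m_i$ and $m_j'$ be the masses which the marginals of $F$ give to the grid intervals. By (a) they are $O(\rho^{2/3})$. On a cell over the square $(i,j)$, the oscillation of $u_F$ is $O(\eta^{-4}(m_i+m_j'+b))$. Therefore
\[
\|u_F1_A-\bar u_F\|^2\lesssim\eta^{-8}b^2\sum_{i,j}(m_i+m_j'+b)^2\lesssim\eta^{-8}b\rho^{2/3}\lesssim r^2.
\]
Finally $\psi(x)=\frac12x^2+O(|x|^3)$ near zero, so $|\Lambda-\KL|\lesssim n^{-1/7}\rho^2+r^2$.
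\end{proof}

Say that a class of functions has \emph{size} $m$ if its bracketing numbers in $L_2(P)$ satisfy
\[
\log N_{[\,]}(\epsilon)\lesssim(m/\epsilon)\log^2(2+m/\epsilon),\qquad0<\epsilon\le m.
\]
Gao \cite{Gao} proved this bound, with $m=1$ and Lebesgue measure in place of $P$, for the distribution functions on $[0,1]^2$. It implies that, as $F$ ranges over $\cF$,
\begin{equation}\label{size}
\{u_F1_{A_{1/n}}\}\text{ has size }\log n,\qquad\{u_F1_{A_{1/n}\setminus A_{2\eta}}\}\text{ has size }\eta\log n.
\end{equation}
To see this we absorb the weight $1/p_0$ by a change of variables, in the spirit of \cite{GW}. For $\delta=(1,1)$, a bracket of width $e(s)$ for $p_F$ gives a bracket for $u_F1_{A_{1/n}}$ whose squared norm is at most a constant times
\[
\int_{[1/n,1]^2}\frac{e(s)^2}{s_1s_2}\,ds=\log^2n\int_{[0,1]^2}e(n^{x_1-1},n^{x_2-1})^2\,dx,
\]
and $p_F$ is a distribution function in $x$. The other values of $\delta$ follow by reflection; one-sided limits are covered by the same brackets after a change on a null set. Off $A_{2\eta}$, the rectangle $R(z)$ lies in the complement of $(2\eta,1-2\eta)^2$. This set has $F$-mass $O(\eta)$ by Lemma \ref{l:det}(a), and scaling gives the second claim.

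Sums of two classes of size $m$ have size $m$, and the map $f\mapsto\bar f$ does not increase the size. Multiplication by a fixed function bounded by $L$, or composition with an increasing $L$-Lipschitz map, multiplies the size by at most $L$.

Consider a class of size $m$ which contains $0$, with $\|f\|\le\ell\le m$ and $|f|\le L$ for all its members. We call $\ell$ its radius. Let $W$ be an isonormal Gaussian process on $L_2(P)$. By \cite[Corollary 2.2.8 and Lemma 3.4.2]{VW},
\begin{equation}\label{max}
\E\sup_f|W(f)|\lesssim J:=\sqrt{m\ell}\,\log(2+m/\ell),\qquad
\E\sup_f|(\Pn-P)f|\lesssim\frac J{\sqrt n}+\frac{LJ^2}{n\ell^2}.
\end{equation}
The first bound also holds for Rademacher series in an orthonormal system. Apart from logarithms, the two terms in the second bound are
\begin{equation}\label{terms}
v^2(m\ell/v)^{1/2}\qquad\text{and}\qquad v^2\,Lmv/\ell.
\end{equation}
All suprema over $\cF$ may be taken over a countable subclass: round $F-\kappa F_0$ down to dyadic grids, approximate by rational masses, and mix with a small multiple of $F_0$.

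As a first application of (\ref{max}),
\begin{equation}\label{width}
\E\sup_{\cF}|\ip y{\bar u_F}|\lesssim n^{-1/2}\rho^{1/2}\log^{3/2}n=v^2\log^{5/2}n=o(\rho^2).
\end{equation}

\subsection{Proof of Proposition \ref{p:couple}}

In Steps 1--3 we construct $y$ such that
\begin{equation}\label{approx}
\E\sup_{F\in\cF}\bigl|(\Pn-P)\log(1+u_F)-\ip y{\bar u_F}\bigr|\quad\text{is negligible.}
\end{equation}

\emph{Step 1: thin rectangles.} We have $|\log(1+u_F)|\le\log(1/\kappa)+\log(1/p_0)$. The complement of $A_{1/n}$ has probability $O(n^{-2})$, and the integral of this envelope over it is $O(n^{-2}\log n)$. So this set can be ignored.

On $A_{1/n}$ the functions $\log(1+u_F)$ are $O(\log n)$. Their norms are $O(\rho\log n)$, since $|\log x|\lesssim\log(1/\kappa)|\sqrt x-1|$ for $x\ge\kappa$. The logarithm is $\kappa^{-1}$-Lipschitz on $[\kappa,\infty)$, so by (\ref{size}) their restrictions to $A_{1/n}\setminus A$ form a class of size $\kappa^{-1}\eta\log n=\kappa\log n$. By (\ref{terms}), its contribution is negligible.

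\emph{Step 2: linearization on $A$.} By Lemma \ref{l:det}, the class $\{\log(1+u_F)1_A-\bar u_F\}$ has radius $O(r)$ and is bounded by $O(n^{-1/7})$. It has size $\log n$. Apart from logarithms, the terms (\ref{terms}) are $v^2n^{-1/400}$ and $v^2n^{1/200-1/7}$. So it remains to approximate $(\Pn-P)\bar u_F$.

\emph{Step 3: coupling.} Extend the sample to an infinite sequence, and let $N$ be an independent Poisson variable with mean $n$. Put $\Pi f=n^{-1}\sum_{i\le N}f(Z_i)-Pf$. Then $n\{\Pi f-(\Pn-P)f\}$ is $(N-n)Pf$ plus or minus a centered sum of $|N-n|$ terms. Apply (\ref{max}) conditionally on $N$, with $\ell=L=1$. This gives
\[
\E\sup_{\cF}|\Pi\bar u_F-(\Pn-P)\bar u_F|\lesssim n^{-3/4}\log^2n+n^{-1/2}\rho,
\]
which is negligible.

The cell counts $N_j$ of $Z_1,\dots,Z_N$ are independent Poisson variables with means $\lambda_j\gtrsim nb^2\eta^2\gtrsim n^{1/20}$, and
\[
\Pi\bar u_F=n^{-1/2}\sum_j\xi_j'\ip{e_j}{\bar u_F},\qquad\xi_j'=(N_j-\lambda_j)/\sqrt{\lambda_j}.
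\]
By the Koml\'os--Major--Tusn\'ady approximation of the Poisson process (\cite{KMT}; \cite[Section 7.5]{EK}), there are standard normal $\xi_j$ such that the pairs $(\xi_j',\xi_j)$ are independent and
\[
\Pr\bigl\{\sqrt{\lambda_j}\,|\xi_j'-\xi_j|>C\log\lambda_j+x\bigr\}\le Ce^{-x/C},\qquad x>0,
\]
for a universal $C$. We use these $\xi_j$ to define $y$. There are $O(n)$ cells, so $\E\max_j|\xi_j'-\xi_j|\lesssim n^{-1/40}\log n$. Let $\epsilon_j$ be independent random signs. Symmetrization, the contraction principle and (\ref{max}) give
\[
\E\sup_{\cF}|\Pi\bar u_F-\ip y{\bar u_F}|\le\frac2{\sqrt n}\,\E\max_j|\xi_j'-\xi_j|\cdot\E\sup_{\cF}\Bigl|\sum_j\epsilon_j\ip{e_j}{\bar u_F}\Bigr|\lesssim\rho^2n^{-1/40}\log n.
\]
This proves (\ref{approx}). By (\ref{Mn}) and Lemma \ref{l:det}(c), $\E\sup_\cF|M_n-\Phi_y|$ is negligible too.

\emph{Step 4: comparison of the maximizers.} By (\ref{width}) and (\ref{approx}), the supremum of $|(\Pn-P)\log(1+u_F)|$ over $\cF$ has expectation $o(\rho^2)$. With probability $1-O(1/n)$ all observations lie in $A_{1/n}$. Talagrand's inequality \cite[Chapter 12]{BLM} says that such a supremum, over a class with radius $\ell$ and bound $L$, exceeds twice its mean by more than $C(\ell\sqrt{x/n}+Lx/n)$ with probability at most $e^{-x}$. Apply it on $A_{1/n}$, with $x=\log n$ and the bounds of Step 1. With probability $1-O(1/n)$ we get
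\begin{equation}\label{loc}
M_n(F)\le\tfrac12\rho^2-H(F)^2\qquad\text{for all }F\in\cF.
\end{equation}

Suppose (\ref{loc}) holds, and let $F_\kappa=(1-\kappa)\hat F_n+\kappa F_0$. By concavity, $M_n(F_\kappa)\ge(1-\kappa)M_n(\hat F_n)\ge0$, and $M_n\ge0$ on the segment from $F_0$ to $F_\kappa$. By (\ref{loc}), this segment has no point with $H=\rho$. Hence $F_\kappa\in\cF$ and $M_n(\hat F_n)\le\rho^2$, so that $M_n(F_\kappa)\ge M_n(F^*)-\kappa\rho^2$. Now (\ref{strong}) gives
\[
\tfrac12\|\bar u_{F_\kappa}-w\|^2\le\kappa\rho^2+2\sup_\cF|M_n-\Phi_y|.
\]
Also $\|u_{\hat F_n}1_A-\bar u_{F_\kappa}\|\lesssim\kappa\rho+r$, because $u_{F_\kappa}=(1-\kappa)u_{\hat F_n}$.

If (\ref{loc}) fails, we use the bound $\|u_F1_A\|^2\le P(p_0^{-2}1_A)\lesssim\log^2n$, valid for every distribution function $F$. This event contributes $O(n^{-1}\log^2n)$, which is negligible.\qed

\subsection{Proof of Lemma \ref{l:score}}

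Let $\Omega=\{\sup_\cF\ip y{\bar u_F}\le\rho^2/4\}$. The supremum is an $O(\rho/\sqrt n)$-Lipschitz function of the $\xi_j$. So (\ref{width}) and Gaussian concentration give the bound on the probability. On $\Omega$,
\[
0=\Phi_y(F_0)\le\Phi_y(F^*)\le\rho^2/4-\Lambda(F^*).
\]
Hence $\Phi_y(F^*)\le\rho^2/4$ and, by Lemma \ref{l:det}(c), $H(F^*)<\rho$.

We may assume $\|d\nu/dF_0\|_\infty=\frac12$. Put $F_\theta=(1-\theta)F^*+\theta F_0$. For small $\theta>0$ the measure $F_\theta+\theta\nu$ belongs to $\cF$. Since $u[\nu]$ vanishes off $A$,
\[
\Phi_y(F^*)\ge\Phi_y(F_\theta+\theta\nu)=\Phi_y(F_\theta)+\theta\ip{y-w}{u[\nu]}+O(\theta^2).
\]
By concavity, $\Phi_y(F_\theta)\ge(1-\theta)\Phi_y(F^*)$. Letting $\theta\downarrow0$, we get $\ip{y-w}{u[\nu]}\le\Phi_y(F^*)\le\rho^2/4$. The same holds for $-\nu$.\qed

\medskip
Since $\E\|y\|^2=n^{-1}\dim V\lesssim1$ and $\|w\|\lesssim\rho$, the event $\Omega^c$ contributes less than any power of $n$ when we take expectations in Lemma \ref{l:score} below.

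\subsection{Proof of Proposition \ref{p:bias}}

Let $D$ be the signed measure $\E F^*-F_0$. By Jensen's inequality $\E F^*\in\cF$. So Lemma \ref{l:det} applies to $u[D]$, and $\|\E w-u[D]1_A\|\lesssim r$. It suffices to show that $\|u[D]1_{A_{2\eta}}\|^2$ is negligible.

\emph{Step 1: almost invariance.} For $\alpha\in[-\eta,\eta]^2$ let $\tau_\alpha$ be translation by $\alpha$ in logit coordinates:
\[
(\tau_\alpha s)_k=\frac{s_ke^{\alpha_k}}{1-s_k+s_ke^{\alpha_k}},\qquad\tau_\alpha(s,\delta)=(\tau_\alpha s,\delta).
\]
Write $\tau_\alpha\nu$ for the image of a measure $\nu$. All bounds below are uniform in $\alpha$.

We have $\tau_\alpha R(z)=R(\tau_\alpha z)$, and the coordinate maps have derivative $1+O(\eta)$. By (C), it follows successively that
\[
\frac{d(\tau_\alpha F_0)}{dF_0},\qquad\frac{p_0\circ\tau_{-\alpha}}{p_0},\qquad j_\alpha:=\frac{d(\tau_\alpha P)}{dP}
\]
are all uniformly $1+O(\eta)$. The operator $U_\alpha f=j_\alpha^{1/2}\,f\circ\tau_{-\alpha}$ is unitary on $L_2(P)$, with adjoint $U_{-\alpha}$. Choose $\lambda=1-C\eta$, with $C$ so large that
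\[
\lambda\,\tau_\alpha F_0\le F_0,\qquad\theta_\alpha:=\lambda\,(p_0\circ\tau_{-\alpha})/p_0\le\min(1,j_\alpha).
\]
For $F\in\cF$ put $F^\alpha=F_0+\lambda\tau_\alpha(F-F_0)$. This is a probability measure, with
\[
F^\alpha\ge F_0-\lambda(1-\kappa)\tau_\alpha F_0\ge\kappa F_0,\qquad u_{F^\alpha}=\theta_\alpha\cdot(u_F\circ\tau_{-\alpha}).
\]
If $\varphi\ge0$ is convex and $\varphi(0)=0$, then $P\varphi(u_{F^\alpha})\le P\{j_\alpha\varphi(u_F\circ\tau_{-\alpha})\}=P\varphi(u_F)$. So neither $H$ nor $\KL$ increases. Hence $F^\alpha\in\cF$, and $\Lambda(F^\alpha)\le\Lambda(F)$ up to a negligible term.

Realize $y$ as $n^{-1/2}\sum_jW(e_j)e_j$, and let $y_\alpha=n^{-1/2}\sum_jW(U_\alpha e_j)e_j$. The two vectors have the same law. With $m_\alpha=(\theta_\alpha j_\alpha^{-1/2}1_A)\circ\tau_\alpha$ we have $u_{F^\alpha}1_A=U_\alpha(m_\alpha u_F)$, and so
\begin{align*}
\sqrt n\,\{\ip y{\bar u_{F^\alpha}}-\ip{y_\alpha}{\bar u_F}\}
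={}&W(\bar u_{F^\alpha}-u_{F^\alpha}1_A)+W\bigl(U_\alpha(u_F1_A-\bar u_F)\bigr)\\
&+W\bigl(U_\alpha\{(m_\alpha-1_A)u_F\}\bigr).
\end{align*}
The first two terms are indexed by classes of size $\log n$ and radius $O(r)$. The function $m_\alpha-1_A$ is bounded, is $O(\eta)$ on $A_{2\eta}$, and vanishes off $A_{\eta/2}$. By (\ref{size}), the class $\{(m_\alpha-1_A)u_F\}$ has size $\eta\log n$ and radius $O(\rho)$. Since $W\circ U_\alpha$ is also isonormal, (\ref{max}) shows that $\E\sup_\cF|\ip y{\bar u_{F^\alpha}}-\ip{y_\alpha}{\bar u_F}|$ is negligible.

Now take $F=F_{y_\alpha}$, which has the law of $F^*$. Up to a negligible term,
\[
\E\Phi_y(F^\alpha)\ge\E\Phi_{y_\alpha}(F)=\E\Phi_y(F^*).
\]
By (\ref{strong}) and Lemma \ref{l:det}(c), $\E\|(u_{F^\alpha}-u_{F^*})1_A\|^2$ is negligible. Moreover $\E u_{F^*}=u[D]$ and $\E u_{F^\alpha}=\{1+O(\eta)\}U_\alpha u[D]$ pointwise. By Jensen's inequality and Lemma \ref{l:det}(b),
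\begin{equation}\label{inv}
\|(U_\alpha u[D]-u[D])1_A\|^2\quad\text{is negligible.}
\end{equation}

\emph{Step 2: removing the boundary.} Let $D^\circ$ be the image of $D$ under the nearest point map onto $[2\eta,1-2\eta]^2$. Then $u[D^\circ]=0$ almost everywhere off $A_{2\eta}$. For almost every $z=(s,\delta)\in A_{2\eta}$, we have $D^\circ(R(z))=D(R')$, where $R'$ arises from $R(z)$ by extending each side longer than $1-2\eta$ to $[0,1]$.

The set $R'\setminus R(z)$ is a union of at most three rectangles $R(z')$, $z'=(s,\delta')$, each with $p_0(z')\lesssim\eta p_0(z)$. Put $p=p_{\E F^*}$. Since $\rho^{1/2}\lesssim\eta^3\lesssim\eta p_0(z)$, Lemma \ref{l:det}(a) gives $p(z')\lesssim\eta p_0(z)$ as well. Therefore
\[
D(R(z'))^2\lesssim\eta\,p_0(z)\bigl\{\sqrt{p(z')}-\sqrt{p_0(z')}\bigr\}^2.
\]
Dividing by $p_0(z)$ and integrating, we obtain
\begin{equation}\label{clamp}
\|u[D^\circ]-u[D]1_{A_{2\eta}}\|^2\lesssim\eta\rho^2,\qquad\|u[D^\circ]\|\lesssim\rho.
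\end{equation}

\emph{Step 3: testing against the smoothed bias.} Let $\nu$ be the average of $\tau_\alpha D^\circ$ over $\alpha\in[-\eta,\eta]^2$. It has total mass zero and lives on $[\eta,1-\eta]^2$. In logit coordinates its density is $(2\eta)^{-2}$ times the $D^\circ$-mass of a rectangle, and this mass is $O(\rho^{1/2})$ by Lemma \ref{l:det}(a). The Jacobian is $O(\eta^{-2})$. So $\|d\nu/dF_0\|_\infty\lesssim\eta^{-4}\rho^{1/2}\lesssim n^{-1/7}$.

Since $\nu$ is not random and $\E y=0$, Lemma \ref{l:score} shows that $\ip{\E w}{u[\nu]}$ is negligible. On the other hand, $u[\tau_\alpha D^\circ]=\{1+O(\eta)\}U_\alpha u[D^\circ]$, and this function vanishes off $A$. Writing $\approx$ for equality up to a negligible term, we get from (\ref{inv}) and (\ref{clamp})
\begin{align*}
\ip{\E w}{u[\nu]}&\approx\operatorname*{ave}_\alpha\ip{u[D]}{U_\alpha u[D^\circ]}=\operatorname*{ave}_\alpha\ip{U_{-\alpha}u[D]}{u[D^\circ]}\\
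&\approx\ip{u[D]}{u[D^\circ]}\approx\|u[D]1_{A_{2\eta}}\|^2.
\end{align*}
So the last expression is negligible.\qed

\subsection{Proofs of the results of Section \ref{s:smle}}

We first express the SMLE as an inner product. With $\chi=3\cdot1_{[1/3,2/3]}$ and $q_t,a_1,a_2$ as in (\ref{q}), define $k_t$ by
\[
g(s)k_t(s,\delta)=\mathbf K_t(s)q_t(\delta)+a_1\delta_1K_h(t_1-s_1)\chi(s_2)+a_2\delta_2\chi(s_1)K_h(t_2-s_2).
\]
Summing $p_F-p_0$ over $\delta$ against $\delta_1\delta_2$, $\delta_k$ and $1$ gives $F-F_0$, its $k$th marginal, and zero, respectively. The marginal terms in $\ip{k_t}{u_F}$ therefore cancel, and
\[
\ip{k_t}{u_F}=\int\mathbf K_t(s)\{F(s)-F_0(s)\}\,ds.
\]
For $t\in B$ the function $k_t$ vanishes off $A_{2\eta}$, and Young's convolution inequality gives
\begin{equation}\label{young}
\int_B\ip{k_t}f^2\,dt\lesssim\|f1_{A_{2\eta}}\|^2,\qquad f\in L_2(P).
\end{equation}
By Propositions \ref{p:couple} and \ref{p:bias},
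\begin{equation}\label{repr}
\E\int_B\{\hat F_{nh}(t)-F_{0h}(t)-\ip{k_t}w\}^2dt\quad\text{and}\quad\int_B\ip{k_t}{\E w}^2dt\quad\text{are negligible.}
\end{equation}
The terms of $k_t$ containing $\chi$ have norm $O(h^{-1/2})$, and $b/h\to0$. Hence, uniformly in $t\in B$,
\begin{equation}\label{norm}
h^2\|k_t\|^2\to\sigma_1^2(t),\qquad h\|k_t-\bar k_t\|\to0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) By the two propositions, $\|(\E u_{\hat F_n})1_{A_{2\eta}}\|^2$ is negligible. Restriction to $\delta=(1,1)$ gives the first claim. The second follows from (\ref{repr}), since $n^{1/3}(F_{0h}-F_0)\to\beta$ uniformly on $B$.

(ii) Put
\[
L(t)=n^{1/3}\ip{k_t}y,\qquad \Gamma(t)=n^{1/3}\{\hat F_{nh}(t)-F_{0h}(t)\}-L(t).
\]
By (\ref{repr}), Lemma \ref{l:contr} and (\ref{norm}),
\begin{equation}\label{pyth}
n^{2/3}\int_B\var\hat F_{nh}(t)\,dt+\int_B\E\Gamma(t)^2dt\le\int_B\sigma^2(t)\,dt+o(1).
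\end{equation}
Let $\square f(t)=\sum_{\epsilon\in\{-1,1\}^2}\epsilon_1\epsilon_2f(t+h\epsilon)$ be the increment of $f$ over the square $t+[-h,h]^2$, and let $B'$ be a closed rectangle in the interior of $B$. Uniformly on $B'$ we have $n^{1/3}\square F_{0h}\to4cf_0$. The four kernels $\mathbf K_{t+h\epsilon}$ have disjoint supports, up to null sets. So, by (\ref{norm}), $\square L(t)$ is centered normal with variance $4\sigma^2(t)+o(1)$.

The SMLE is a distribution function, so $\square\hat F_{nh}\ge0$. This means that $\square\Gamma\ge-\square L-n^{1/3}\square F_{0h}$, and therefore
\[
\E\{\square\Gamma(t)\}^2\ge\E\{2\sigma(t)\zeta-4cf_0(t)\}_+^2+o(1)=16\,d(t)+o(1).
\]
On the other hand, $\{\square\Gamma(t)\}^2\le4\sum_\epsilon\Gamma(t+h\epsilon)^2$, so that $\int_{B'}(\square\Gamma)^2\le16\int_B\Gamma^2$. Letting $B'$ increase to $B$, we find $\liminf\int_B\E\Gamma^2\ge\int_Bd$. With (\ref{pyth}) this proves (ii).

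(iii) Choose a closed square $B_1\subset(0,1)^2$ with $B$ in its interior, and let $\|\cdot\|_p$ denote Lebesgue $L_p$-norms on $B_1$. Define on $B_1$
\[
\Xi(s)=p_0(s,1,1)\,(w-\E w)(s,1,1),\qquad\Xi'(s)=\hat F_n(s)-\E\hat F_n(s).
\]
By Proposition \ref{p:couple}, $\E\|\Xi-\Xi'\|_2^2$ is negligible.

Expand both functions in the tensor Haar basis of $B_1$. In each coordinate, level $0$ consists of the constant and level $j\ge1$ of $2^{j-1}$ Haar functions. Let $\Xi_{jk}$ be the component of $\Xi$ at levels $(j,k)$, and put $x_{jk}=v2^{j+k}$. Then $\Xi_{jk}(s)=\ip f{w-\E w}$ for a function $f$ with $\|f\|^2\lesssim2^{j+k}$. Since $w(\cdot)$ is $1$-Lipschitz, Gaussian concentration gives
\[
\E\|\Xi_{jk}\|_2^2\lesssim v^2x_{jk},\qquad\E\|\Xi_{jk}\|_6^6\lesssim(v^2x_{jk})^3.
\]
On the support $R$ of a basis function with $j,k\ge1$, the value of $\Xi'_{jk}$ is a multiple of an average of increments of $\Xi'$ over subrectangles of $R$. It is bounded in absolute value by $\hat F_n(R)+\E\hat F_n(R)$. If one level is zero, the same holds with marginal masses, and $|\Xi'_{00}|\le1$. Summing over the supports gives
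\[
\E\|\Xi'_{jk}\|_1\lesssim2^{-j-k}=v/x_{jk}.
\]
For real $a,a'$ one has $a^2\le4(a-a')^2+|2a'|^{4/5}|a|^{6/5}$, as is seen by comparing $|a'|$ with $|a|/2$. By H\"older's inequality and the three preceding bounds,
\begin{equation}\label{haar}
\E\|\Xi_{jk}\|_2^2\lesssim v^2\min\bigl(x_{jk},x_{jk}^{-1/5}\bigr)+\E\|(\Xi-\Xi')_{jk}\|_2^2.
\end{equation}

Choose $j_0$ with $h/2<2^{-j_0}\le h$. For $l,m\ge0$ let $\Xi^{lm}$ be the sum of the $\Xi_{jk}$ with $(j-j_0)_+=l$ and $(k-j_0)_+=m$. The first terms in (\ref{haar}) contribute to $\E\|\Xi^{00}\|_2^2$ at most a constant times
\[
v^2\sum_{i\ge0}(i+1)\min\bigl\{2^{-i}/c,\ (2^{-i}/c)^{-1/5}\bigr\}\lesssim v^2\log(2+1/c).
\]
For any other $(l,m)$ at most one of $j,k$ varies, and they contribute $O(v^2)$. The second terms in (\ref{haar}) have a negligible sum. So $\E\|\Xi^{lm}\|_2^2\lesssim v^2\log(2+1/c)$ for all $l,m$.

Suppose a function of one variable has integral zero on each interval of a partition with mesh $a$. Integration by parts shows that convolution with $K_h$ multiplies its $L_2$-norm by $O(a/h)$, because $K$ has bounded variation. Hence convolution with $K_h\otimes K_h$ multiplies the norm of $\Xi^{lm}$, extended by zero, by $O(2^{-l-m})$. On $B$ the convolution of $\Xi'$ is $\hat F_{nh}-\E\hat F_{nh}$. Minkowski's inequality, summed over $l$ and $m$, now gives (iii).
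\end{proof}

\begin{proof}[Proof of Corollary \ref{c:false}]
Apply Fatou's lemma to Theorem \ref{t:main}(ii), and then Lebesgue's differentiation theorem. This gives
\[
\liminf_{n\to\infty}n^{2/3}\var\hat F_{nh}(t)\le\sigma^2(t)-d(t)<\sigma^2(t)
\]
for almost every $t$. If the normal limit held at $t$, the difference of two independent copies of $n^{1/3}\hat F_{nh}(t)$ would converge to $N(0,2\sigma^2(t))$. The lower limit above would then be at least $\sigma^2(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:large}]
Choose $\gamma_0<1/6$ so small that the negligible terms in Propositions \ref{p:couple} and \ref{p:bias} are $o(1/(nh^2))$. By (\ref{norm}), $\sqrt n\,h\ip{k_t}y$ is centered normal with variance tending uniformly to $\sigma_1^2(t)$. In view of (\ref{repr}), it suffices to prove that
\begin{equation}\label{resid}
\sqrt n\,h\ \E\int_B|\ip{k_t}{y-w}|\,dt\to0.
\end{equation}
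Fix $\epsilon>0$ and a smooth $\tilde K$, supported in $[-1,1]$, within $L_2$-distance $\epsilon$ of $K$. Let $\tilde{\mathbf K}_t$ be the corresponding product kernel, and put
\[
k_t'(s,\delta)=\frac{(-1)^{\delta_1+\delta_2}\,\tilde{\mathbf K}_t(s)}{I(t)g(t)p_0(s,\delta)}.
\]
Then $h\|k_t-k_t'\|\lesssim\epsilon+o(1)$ uniformly on $B$, and (\ref{young}) also holds for $k_t'$. Bound the variance of $\ip{k_t-k_t'}{y-w}$ by Lemma \ref{l:contr}, and its mean by Proposition \ref{p:bias}. It follows that replacing $k_t$ by $k_t'$ changes the left side of (\ref{resid}) by $O(\epsilon)+o(1)$.

Let $e(t)$ be the sign of $\ip{k_t'}{y-w}$, and let $\nu$ have density $\partial_1\partial_2\varphi$, where
\[
\varphi(s)=\int_B\frac{e(t)\tilde{\mathbf K}_t(s)}{I(t)g(t)}\,dt.
\]
Since $\varphi$ vanishes near the boundary, $\nu$ has total mass zero and $\nu(R(s,\delta))=(-1)^{\delta_1+\delta_2}\varphi(s)$. Thus $u[\nu]=\int_Be(t)k_t'\,dt$, and $\|d\nu/dF_0\|_\infty\le C_\epsilon h^{-2}$. Lemma \ref{l:score} holds simultaneously for all $\nu$, so it gives
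\[
\sqrt n\,h\ \E\int_B|\ip{k_t'}{y-w}|\,dt\le C_\epsilon\sqrt n\,\rho^2/h+o(1)=C_\epsilon\frac{(\log n)^4}{n^{1/6}h}+o(1)\to0.
\]
Letting $\epsilon\downarrow0$ proves (\ref{resid}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{Cha} S. Chatterjee, \emph{A new perspective on least squares under convex constraint}, Ann. Statist. \textbf{42} (2014), 2340--2381.
\bibitem{DSBR} R. Dai, H. Song, R.~F. Barber and G. Raskutti, \emph{The bias of isotonic regression}, Electron. J. Stat. \textbf{14} (2020); arXiv:1908.04462.
\bibitem{EK} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.
\bibitem{FGS} B. Fang, A. Guntuboyina and B. Sen, \emph{Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation}, Ann. Statist. \textbf{49} (2021); arXiv:1903.01395.
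\bibitem{Gao} F. Gao, \emph{Bracketing entropy of high dimensional distributions}, in High Dimensional Probability VI, Birkh\"auser, 2013, 3--17.
\bibitem{GW} F. Gao and J.~A. Wellner, \emph{Global rates of convergence of the MLE for multivariate interval censoring}, Electron. J. Stat. \textbf{7} (2013); arXiv:1210.0807.
\bibitem{G} P. Groeneboom, \emph{The bivariate current status model}, Electron. J. Stat. \textbf{7} (2013); arXiv:1209.0542.
\bibitem{GJW} P. Groeneboom, G. Jongbloed and B.~I. Witte, \emph{Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model}, Ann. Statist. \textbf{38} (2010), 352--387.
\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, \emph{An approximation of partial sums of independent RV's, and the sample DF. I}, Z. Wahrsch. Verw. Gebiete \textbf{32} (1975), 111--131.
\bibitem{Maa} M.~H. Maathuis, \emph{Reduction algorithm for the NPMLE for the distribution function of bivariate interval-censored data}, J. Comput. Graph. Statist. \textbf{14} (2005), 352--362.
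\bibitem{Nic} R. Nickl, \emph{Donsker-type theorems for nonparametric maximum likelihood estimators}, Probab. Theory Related Fields \textbf{138} (2007), 411--449.
\bibitem{RW} D. Ruppert and M.~P. Wand, \emph{Multivariate locally weighted least squares regression}, Ann. Statist. \textbf{22} (1994), 1346--1370.
\bibitem{Song} S. Song, \emph{Estimation with bivariate interval censored data}, Ph.D. thesis, University of Washington, 2001.
\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\bibitem{WZ} Y. Wu and Y. Zhang, \emph{Partially monotone tensor spline estimation of the joint distribution function with bivariate current status data}, Ann. Statist. \textbf{40} (2012); arXiv:1209.5543.
\end{thebibliography}

\end{document}
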